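# Necessary and sufficient conditions for the oracle accuracy in high dimensional linear models under imperfect linkage disequilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** In genomic selection, a quantitative trait is predicted from markers that are only imperfectly correlated with the causal loci. Rabier and Grusea gave sufficient conditions for an in-sample proxy of the accuracy of Ridge regression to reach its oracle value. We study the true accuracy and determine its expected distance to the oracle value, up to constant factors, for every sample size and every number of markers. This distance is a sum of three explicit terms, which yields necessary and sufficient conditions for convergence. The dependence between loci is arbitrary, and no concentration of quadratic forms is assumed. The penalty must be at least of the order used in genetics, and we show that this requirement cannot be relaxed. No criterion based on covariances alone can be valid: two populations with the same covariances can have limiting accuracies close to $1$ and to $-1$. A reweighted predictor removes this effect. Last, for a chromosome of length $T$ with $p$ markers and $n$ training individuals, we show that the loss of accuracy is of order $T/p+\sqrt{T/n}$.

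**Keywords:** Accuracy, Genomic Selection, High Dimension, Leverage, Linkage Disequilibrium, Ridge Regression.

## 1. Introduction and background

In genomic selection (GS), introduced by Meuwissen et al. (2001), candidates are ranked by a prediction computed from genome-wide markers. Markers are rarely the causal loci (QTLs). They are informative through their correlation with the QTLs, called linkage disequilibrium (LD), and this correlation is imperfect on a sparse map. A breeder therefore needs to know how much accuracy is lost, and whether more markers would help.

Rabier et al. (2016) expressed the accuracy of Ridge regression in terms of the training genotypes, and Rabier et al. (2018) analysed this expression under perfect LD. The work closest to ours is Rabier and Grusea (2019), denoted RG below. Their Theorems 1 and 2 give the accuracy $\rho_g$ under imperfect LD and a plug-in proxy $\hat\rho_g$. Their main asymptotic result (Lemma 2) gives the limit of $\hat\rho_g$ under eight conditions. It also requires an evenly spread signal and a matching between the singular vectors at markers and at QTLs. These conditions are only sufficient, and they allow only a bounded number of singular values at or above the level of the penalty. Moreover, the conclusion concerns the proxy, which can be far from $\rho_g$ (Section 6.2).

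Two other lines of research are relevant. Random matrix theory gives precise formulas for the accuracy (Zhao and Zhu (2019)) and for the quadratic risk (Dobriban and Wager (2018), Cheng and Montanari (2024), Misiakiewicz and Saeed (2024), Cheng (2026), Stark and Dörnemann (2026)). These results need linear images of independent variables, or concentration of quadratic forms. The matching risk bounds of Tsigler and Bartlett (2023) also rest on strong assumptions on the design. Such assumptions can fail in a structured population.

For general bounded designs, upper bounds on the risk were obtained by Hsu et al. (2014), Mourtada and Rosasco (2022), and Vaškevičius and Zhivotovskiy (2023). They do not come with a matching lower bound for each distribution. Besides, the risk does not determine the accuracy: a heavily shrunk predictor may have a large risk and a correlation close to one.

### 1.1. The causal linear model

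An individual has a genotype $x\in\mathbb R^p$ at the markers and $x^\star\in\mathbb R^m$ at the QTLs. The pair $(x,x^\star)$ is bounded and has mean zero. Its law is otherwise arbitrary. The phenotype is

$$y=g+\varepsilon,\qquad g=x^{\star\prime}\beta^\star,\tag{1}$$

where $\varepsilon\sim\mathcal N(0,\sigma_e^2)$ is independent of the genotypes. The training (TRN) sample consists of $n\ge2$ independent individuals, with genotype matrices $X,X^\star$ and phenotype vector $Y$.

We write $\sigma_G^2=\mathbb E g^2$, $\Sigma=\mathbb E(xx')$ and $\|v\|_\Sigma^2=v'\Sigma v$. The eigenvalues of $\Sigma$ are $\mu_1\ge\mu_2\ge\dots$. If $\Sigma$ is singular, we work in its range.

### 1.2. The test individual

A test (TST) individual, indexed by *new*, is independent of the TRN sample. Except in Section 4, it comes from the same population. The best linear predictor of $g$ from the markers is $x'\beta$, with $\beta=\Sigma^{-1}\mathbb E(xg)$. It explains the fraction

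$$\xi=\|\beta\|_\Sigma^2/\sigma_G^2$$

of the genetic variance (cf. de los Campos et al. (2015)). Perfect LD gives $\xi=1$. We assume $\xi>0$.

### 1.3. The Ridge predictor and its accuracy

For $\lambda>0$, the prediction is

$$\hat Y_{new}=x_{new}'\hat\beta,\qquad \hat\beta=(X'X+\lambda I)^{-1}X'Y.\tag{2}$$

As in RG, the *genotypic accuracy* $\rho_g$ is the correlation between $\hat Y_{new}$ and $g_{new}$ conditionally on $X,X^\star$. We set it to zero if the predictor vanishes. The unconditional correlation is denoted $\bar\rho_g$. Both lie in $[-\sqrt\xi,\sqrt\xi]$, and the oracle accuracy equals $1$. Phenotypic accuracies are obtained by multiplying by the square root of the heritability $h^2=\sigma_G^2/(\sigma_G^2+\sigma_e^2)$.

**Notation.** A constant $K\ge1$ is fixed throughout. We write $a\lesssim b$ when $a\le Cb$ with $C$ depending only on $K$, and $a\asymp b$ when $a\lesssim b\lesssim a$. In particular, $C$ does not depend on $n$, $p$, $m$, $\lambda$ or the population.

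### 1.4. Contributions and roadmap

Section 2 introduces an explicit weighted population predictor. Theorem 1 shows that it describes $\hat\beta$ and $\bar\rho_g$, with matching upper and lower bounds.

Section 3 contains the main result, Theorem 2, which gives the order of $\mathbb E(1-\rho_g)$. Compared with RG, it concerns the true accuracy, holds for finite samples, and yields conditions that are necessary as well as sufficient. The assumptions on the spread of the signal, on singular vectors and on the number of large singular values disappear. To our knowledge, no such characterization was available for arbitrarily dependent loci.

Two limits should be kept in mind. Our bounds hold up to constants, unlike random matrix formulas in the models where those apply. Also, RG allow deterministic designs and smaller penalties. Lemma 3 shows that our criterion for the true accuracy cannot be extended to smaller penalties without further assumptions.

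Section 4 treats a TST individual from another population. Section 5 proposes a modified predictor. Section 6 determines the useful number of markers and revisits the proxy. Proofs are gathered in Section 7.

## 2. General expression for the accuracy

### 2.1. Existing formulas

Let $\beta_X=\mathbb E(\hat\beta\mid X,X^\star)$. The formula behind Theorem 1 of RG is

$$\rho_g=\frac{A_1}{\sigma_G\sqrt{A_2+A_3}},\tag{3}$$

where

$$A_1=\beta'\Sigma\beta_X,\qquad A_2=\mathbb E\big(\|\hat\beta-\beta_X\|_\Sigma^2\mid X,X^\star\big),\qquad A_3=\|\beta_X\|_\Sigma^2.$$

With $H=X(X'X+\lambda I)^{-1}X'$ and $\mathbf g=X^\star\beta^\star$, the proxy of their Theorem 2 is

$$\hat\rho_g=\frac{\mathbf g'H\mathbf g}{\|\mathbf g\|\sqrt{\sigma_e^2\operatorname{Tr}(H^2)+\|H\mathbf g\|^2}}.\tag{4}$$

### 2.2. A weighted population predictor

Put $N=n+1$ and $G=(\lambda I+N\Sigma)^{-1}$. To a genotype we attach a leverage, a weight and an influence:

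$$\ell(x)=x'Gx,\qquad w(x)=\frac1{1+\ell(x)},\qquad \nu(x)=N\|Gx\|_\Sigma^2.\tag{5}$$

The mean influence depends only on the spectrum:

$$\bar\nu=\mathbb E\nu(x)=\frac1N\sum_j\Big(\frac{N\mu_j}{N\mu_j+\lambda}\Big)^2.$$

Define

$$b=\arg\min_v\Big\{\mathbb E\big[w(x)(g-x'v)^2\big]+\frac\lambda N\|v\|^2\Big\},\tag{6}$$

$$V=\mathbb E\big[\nu(x)(y-x'b)^2\big],\qquad \tau^2=\|b\|_\Sigma^2+V,\qquad \rho_\circ=\frac{\beta'\Sigma b}{\sigma_G\,\tau}.\tag{7}$$

Weights depending on the input appear in the replica calculations of Malzahn and Opper (2002), where they solve a self-consistent equation. The weights in (5) are explicit.

### 2.3. Results

We use two conditions. Bounds on $x$ are meant almost surely.

- **(H1)** $\sigma_G^2\le K\sigma_e^2$.
- **(H2)** $\|x\|^2\le K\lambda$.

Condition (H1) keeps the heritability away from one. Condition (H2) covers the usual choice in genetics, $\lambda=\operatorname{Tr}(\Sigma)(1-h^2)/h^2$, and all larger penalties, provided the average marker variance is bounded below. Indeed, centered allele counts satisfy $\|x\|^2\le4p$.

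**Theorem 1.** *Under (H1) and (H2),*

$$\mathbb E\|\hat\beta-b\|_\Sigma^2\ \lesssim\ V\ \lesssim\ \mathbb E\|\hat\beta-\mathbb E\hat\beta\|_\Sigma^2.\tag{8}$$

*Moreover,*

$$\sqrt\xi-\bar\rho_g\asymp\sqrt\xi-\rho_\circ,\qquad \mathbb E(\sqrt\xi-\rho_g)\lesssim\sqrt\xi-\rho_\circ,\qquad \mathbb E(\rho_g-\rho_\circ)^2\lesssim V/\tau^2.\tag{9}$$

See Section 7.2 for the proof. By (8), the distance from $b$ to $\mathbb E\hat\beta$ is at most of the order of the standard deviation of $\hat\beta$. There is no additive remainder and no logarithmic factor. This allows us to control a correlation even when the predictor is shrunk almost to zero.

## 3. Accuracy when TRN and TST individuals come from the same population

Let $\cos\theta$ be the correlation between $x'b$ and $x'\beta$, with $\cos\theta=0$ if $b=0$. We define three loss factors:

$$L_1=1-\xi,\qquad L_2=1-\cos\theta,\qquad L_3=\frac{\sigma_e^2\bar\nu}{\|b\|_\Sigma^2+\sigma_e^2\bar\nu}.$$

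They measure imperfect LD, the distortion of the signal, and the estimation noise.

The lower bound for the conditional accuracy uses two more conditions.

- **(H3)** $\mathbb E[\nu(x)g^2]\le K\bar\nu\,\mathbb Eg^2$.
- **(H4)** $\|x\|^2\le KN\mu_1$.

Condition (H3) holds whenever $g^2\le K\sigma_G^2$, the natural situation with a bounded number of QTLs, as in RG. By the Cauchy–Schwarz inequality, it also holds for any $m$ if $g^2$ and $\nu(x)$ have bounded coefficients of variation. Condition (H4) follows from (H2) as soon as one eigenvalue of $N\Sigma$ exceeds $\lambda$. We write **(H3′)** for (H3) with $x'\beta$ in place of $g$.

**Theorem 2.** *Under (H1)–(H4),*

$$\mathbb E(1-\rho_g)\asymp L_1+L_2+L_3.\tag{10}$$

*If (H3′) also holds, then*

$$\mathbb E\big(1-\rho_g/\sqrt\xi\big)\asymp L_2+L_3.\tag{11}$$

See Section 7.3 for the proof. The next bound is convenient because it involves no weights.

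**Lemma 1 (A bound through covariances).** *Let $b_1=NG\,\mathbb E(xg)$. Under (H1) and (H2),*

$$\sigma_G^2\,\mathbb E(1-\rho_g)\lesssim\mathbb E(g-x'b_1)^2+\sigma_e^2\bar\nu.$$

Lemmas 1 to 3 are proved in Section 7.4.

### 3.1. Asymptotic study of $\rho_g$

Consider any sequence of models with $K$ fixed. The variables in (10) and (11) lie in $[0,2]$, so they tend to zero in probability if and only if they do so in mean.

**Corollary 1 (Convergence to the oracle accuracy).** *Under (H1)–(H4), $\rho_g\to1$ in probability if and only if*

$$\xi\to1,\qquad\cos\theta\to1,\qquad\sigma_e^2\bar\nu=o(\|b\|_\Sigma^2).$$

*If (H3′) also holds, then $\rho_g/\sqrt\xi\to1$ in probability if and only if the last two conditions hold.*

For example, suppose that $w$ is constant and that $\beta$ is an eigenvector of $\Sigma$ with eigenvalue $\mu$. Then $\cos\theta=1$, and the last condition reads

$$\sigma_e^2\bar\nu=o\Big(\xi\sigma_G^2\Big(\frac{N\mu}{N\mu+\lambda}\Big)^2\Big).$$

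This is the counterpart, for the true accuracy, of the cases listed in Lemma 3 of RG. It applies whether $N\mu$ is much larger than $\lambda$, comparable to it, or much smaller.

### 3.2. Two extreme cases

The weights in (6) cannot be omitted.

**Lemma 2 (Covariances do not determine the accuracy).** *Let $0<\alpha<1/2$. There are two sequences of populations satisfying (H1)–(H4) and (H3′) with $K=2/\alpha$, such that:*

- *they share $\lambda$, $\beta^\star$, $\sigma_e$, the law of $x$ and the covariance matrix of $(x,x^\star)$, and $\sqrt\xi=1-2\alpha$;*
- *in probability, $\rho_g\to-(1-2\alpha)$ in the first and $\rho_g\to1-2\alpha$ in the second.*

In the first population, the majority carries many private polymorphisms. These absorb its phenotypes, so the marker effect is learned mainly from a minority with the opposite LD phase.

The range of penalties cannot be enlarged either.

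**Lemma 3 (Optimality of (H2)).** *Let $K_n\to\infty$, however slowly. There is a sequence of models satisfying (H1), (H3) and (H4) with a fixed $K$, and $\|x\|^2\le K_n\lambda$, for which $L_1+L_2+L_3\to0$ while $\rho_g\to0$ in probability.*

## 4. Accuracy when TRN and TST individuals come from different populations

Let the TST genotypes be centered, with marker covariance $\Sigma_{new}$, genetic variance $\sigma_{G,new}^2$ and explained fraction $\xi_{new}>0$. The LD between markers and QTLs may differ arbitrarily from that of the TRN population. Keeping $b$ and $V$ from (6) and (7), set

$$\tau_{new}^2=b'\Sigma_{new}b+V,\qquad \rho_{\circ,new}=\frac{\mathbb E(g_{new}\,x_{new}'b)}{\sigma_{G,new}\,\tau_{new}}.$$

**Theorem 3.** *Assume (H1) and (H2) for the TRN population, and $\Sigma/K\preceq\Sigma_{new}\preceq K\Sigma$. Then (9) holds with $\xi_{new},\rho_{\circ,new},\tau_{new}$ in place of $\xi,\rho_\circ,\tau$.*

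This is proved at the end of Section 7.2.

## 5. How to improve the prediction

Lemma 2 suggests compensating for the weights. Suppose that $n$ further independent individuals from the TRN population have been genotyped but not phenotyped. Let $X_u$ be their marker matrix, and put

$$\hat\ell(x)=x'(X_u'X_u+\lambda I)^{-1}x,\qquad\omega(x)=\frac1{1+K-\hat\ell(x)}.$$

With $\Omega=\operatorname{Diag}(\omega(x_1),\dots,\omega(x_n))$, define

$$\tilde\beta=(X'\Omega X+\lambda I)^{-1}X'\Omega Y.$$

A related leverage correction is used by Niu et al. (2025) to reduce the bias of inverses of subsampled matrices.

Let $\tilde\rho_g$ be the accuracy of $x_{new}'\tilde\beta$ given $X,X^\star,X_u$. Let $\tilde V,\tilde L_2,\tilde L_3$ be obtained by replacing $b$ with the unweighted vector

$$\tilde b=\Big(\Sigma+\frac{(1+K)\lambda}NI\Big)^{-1}\mathbb E(xg).$$

**Theorem 4.** *Under (H1) and (H2), $\mathbb E\|\tilde\beta-\tilde b\|_\Sigma^2\lesssim\tilde V$. If (H3) and (H3′) also hold, then*

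$$\mathbb E\big(1-\tilde\rho_g/\sqrt\xi\big)\lesssim\tilde L_2+\tilde L_3.$$

See Section 7.5 for the proof. The last bound depends on the population only through covariances. In the first population of Lemma 2, it gives $\tilde\rho_g\to\sqrt\xi$, whereas $\rho_g\to-\sqrt\xi$.

## 6. Applications under imperfect LD

### 6.1. The number of markers

Let $x(t)\in[-1,1]$ be the centered genotype at position $t\in[0,T]$, and assume

$$\mathbb E\big(x(s)-x(t)\big)^2\le4|s-t|.\tag{12}$$

For two founders coded $\pm1$, this says that two loci come from different founders with probability at most their distance. Interference and population structure are allowed. One example is the model of Haldane (1919), in which $x(\cdot)$ is a stationary Markov chain on $\{-1,1\}$ with jump rate one.

The markers are at positions $(j-\frac12)T/p$, $1\le j\le p$. The coordinates of $x^\star$ are the values of $x(\cdot)$ at the QTL positions.

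**Theorem 5.** *Assume (12) and*

$$1\le T\le\min(n,p),\qquad \frac pK\le\lambda\le Kp,\qquad\frac1K\le\frac{\sigma_G^2}{\sigma_e^2}\le K,\qquad\|\beta^\star\|_1^2\le K\sigma_G^2.$$

*(i) We have $\mathbb E(1-\rho_g)\lesssim T/p+\sqrt{T/n}$.*

*(ii) In Haldane's model, suppose either that $p\ge\sqrt{nT}$, or that $m\le K$ and the QTLs are midpoints of distinct marker intervals. Then*

$$\mathbb E(1-\rho_g)\asymp\frac Tp+\sqrt{\frac Tn}.$$

See Section 7.6 for the proof. Thus about $\sqrt{nT}$ markers suffice for a loss of order $\sqrt{T/n}$. In Haldane's model, a smaller order is insufficient in general, and a denser map improves the loss by at most a constant factor.

The proof shows that the number of eigenvalues with $N\mu_j\gtrsim\lambda$ diverges with $n$ and $p$ in this model. The population counterparts of conditions (C5) and (C6) of RG therefore cannot both hold.

### 6.2. Comparison between $\hat\rho_g$ and $\rho_g$

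The proxy can err in both directions. Take $q=\lambda=n^3$, $\sigma_e=1$ and $x=(z\mathbf 1_q,\eta)$, where $z,\eta_1,\dots,\eta_q$ are independent uniform signs. Let $\mathbf z$ be the vector of TRN values of $z$. Then $\mathbb E\|XX'/\lambda-\mathbf z\mathbf z'-I\|_F^2\le n^2/q$, so in operator norm

$$H=\tfrac12\big(I+\mathbf z\mathbf z'/n\big)+o_P(1).$$

If $g=z$, then (4) gives $\hat\rho_g\to2/\sqrt5$. However, $L_1=L_2=0$ and $L_3\to0$, so $\rho_g\to1$. If instead $g$ is a uniform sign independent of $x$, then $\rho_g=0$ while $\hat\rho_g\to1/\sqrt2$. These designs violate (C6), so there is no conflict with the results of RG.

## 7. Proofs

### 7.1. Preliminary results

Except in the proof of Lemma 2, we rescale so that $\lambda=\sigma_e=1$. Set $c=1/(1+K)$. Under (H2), we have $\|x\|^2\le K$, $\nu(x)\le\ell(x)\le K$ and $c\le w\le1$.

We write $\|\zeta\|_2=(\mathbb E\zeta^2)^{1/2}$. We will often use

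$$\|\Sigma^{-1/2}\mathbb E(x\zeta)\|\le\|\zeta\|_2,\qquad \|\Sigma^{-1/2}Bv\|\le\|v\|_\Sigma\quad\text{for }0\preceq B\preceq\Sigma.\tag{13}$$

For a positive function $f$ of $x$, put

$$\Sigma_f=\mathbb E(fxx'),\qquad G_f=(I+N\Sigma_f)^{-1},\qquad b_f=NG_f\,\mathbb E(fxy).$$

Thus $b=b_w$, and $b_f=N\,\mathbb E[f(y-x'b_f)x]$.

**Lemma 4.** *Let $c'\Sigma\preceq B\preceq\Sigma$, where $c'>0$ depends only on $K$, and let $F=(I+NB)^{-1}$. Then*

- *(a) $\|NFv\|_\Sigma\lesssim\|\Sigma^{-1/2}v\|$;*
- *(b) $\|Fv\|_\Sigma\asymp\|Gv\|_\Sigma$;*
- *(c) $|x'Fx-\ell(x)|\lesssim\nu(x)$.*

*Proof.* Part (a) follows from $N\Sigma^{1/2}F\Sigma^{1/2}\preceq I/c'$. Next,

$$F-G=NF(\Sigma-B)G=NG(\Sigma-B)F.$$

Together with (13) and part (a) for $F$ and $G$, this gives (b). It also gives $|x'(F-G)x|\le N\|Fx\|_\Sigma\|Gx\|_\Sigma$, hence (c). ∎

In particular $\|b\|_\Sigma\lesssim\sigma_G$. If $f$ and $f_0$ take values in $[c',1]$, the normal equations give

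$$b_f-b_{f_0}=NG_f\,\mathbb E\big[(f-f_0)(g-x'b_{f_0})x\big].$$

Therefore

$$\|b_f-b_{f_0}\|_\Sigma\lesssim\|(f-f_0)(g-x'b_{f_0})\|_2.\tag{14}$$

The next lemma replaces the individuals, one at a time, by a multiple of $\Sigma$. Cheng and Montanari (2024) use an interpolation of this type under concentration assumptions. Here we only need inequalities, and (H2) suffices. A trace version of (a) is Lemma 2 of Mourtada and Rosasco (2022).

**Lemma 5.** *Assume (H2). Let $S_k=\sum_{i\le k}x_ix_i'$, and let $A\succeq I$ be deterministic.*

*(a) We have $(A+k\Sigma)^{-1}\preceq\mathbb E(A+S_k)^{-1}\preceq(A+ck\Sigma)^{-1}$.*

*(b) Let $(x_i,u_i)$ be i.i.d. pairs, where $u_i$ is a centered square integrable vector that may depend on $x_i$. With $U_k=\sum_{i\le k}u_i$,*

$$\mathbb E\big[U_k'(A+S_k)^{-1}U_k\big]\le2k\,\mathbb E\big[u_1'\big(A+\tfrac c2(k-1)\Sigma\big)^{-1}u_1\big].$$

*(c) For $k\in\{n-1,n\}$ and a fixed $z$ with $\|z\|^2\le K$, the vector $\phi_k(z)=\mathbb E(I+zz'+S_k)^{-1}z$ satisfies $N\|\phi_k(z)\|_\Sigma^2\asymp\nu(z)$.*

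*Proof.* We use the Sherman–Morrison formula and the inequality $A^{-1}-A^{-1}BA^{-1}\preceq(A+B)^{-1}$, valid for $B\succeq0$.

(a) Since $x'A^{-1}x\le K$,

$$\mathbb E(A+xx')^{-1}\preceq A^{-1}-cA^{-1}\Sigma A^{-1}\preceq(A+c\Sigma)^{-1}.$$

The upper bound follows by induction. The lower bound is Jensen's inequality for the matrix inverse.

(b) For deterministic $U$,

$$\mathbb E\big[(U+u)'(A+xx')^{-1}(U+u)\big]=U'A^{-1}U+\mathbb E(u'A^{-1}u)-\mathbb E\frac{(x'A^{-1}(U+u))^2}{1+x'A^{-1}x}.$$

The last numerator is at least $\frac12(x'A^{-1}U)^2-(x'A^{-1}x)(u'A^{-1}u)$. The right side is thus at most

$$U'(A+\tfrac c2\Sigma)^{-1}U+2\,\mathbb E(u'A^{-1}u).$$

Call $\Phi_k(A)$ the left side of (b). Conditioning on the first $k-1$ pairs and using (a), we obtain

$$\Phi_k(A)\le\Phi_{k-1}(A+\tfrac c2\Sigma)+2\,\mathbb E\big[u_1'(A+c(k-1)\Sigma)^{-1}u_1\big].$$

Induction from $\Phi_0=0$ gives (b).

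(c) By (a), $\mathbb E(I+zz'+S_k)^{-1}=(I+zz'+NB)^{-1}$ for some $B$ with $\frac c3\Sigma\preceq B\preceq\Sigma$. Hence $\phi_k(z)=Fz/(1+z'Fz)$, with $F$ as in Lemma 4. Since $0\le z'Fz\le K$, Lemma 4(b) concludes. ∎

### 7.2. Proofs of Theorems 1 and 3

As in Mourtada and Rosasco (2022), we pool the TRN and TST individuals and use exchangeability. Consider $N$ i.i.d. individuals, with marker matrix $Z$ and phenotype vector $Y_+$. Set

$$R=(I+Z'Z)^{-1},\qquad Q=(I+ZZ')^{-1}=I-ZRZ',\qquad\hat\beta_+=RZ'Y_+.$$

Let $R_i$ and $\hat\beta_{(i)}$ be computed without individual $i$, and $R_{12}$ without individuals 1 and 2. Each $\hat\beta_{(i)}$ has the law of $\hat\beta$. Put

$$\hat w_i=\frac1{1+x_i'R_ix_i}\in[c,1],\qquad w_i=w(x_i),\qquad e_i=y_i-x_i'\hat\beta_{(i)},\qquad r_i=y_i-x_i'b.$$

The Sherman–Morrison formula gives

$$Rx_i=\hat w_iR_ix_i,\quad Q_{ii}=\hat w_i,\quad(QY_+)_i=\hat w_ie_i,\quad \hat\beta_+=\hat\beta_{(i)}+e_iRx_i=\sum_j\hat w_je_jx_j.\tag{15}$$

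We write $\mathbb E(\cdot\mid1)$ for conditioning on individual 1, and $\mathbb E_i$ for integration over individual $i$ only.

Let $W=\operatorname{Diag}(w_1,\dots,w_N)$. For $a\in\mathbb R^N$ and $v\in\mathbb R^p$, put $d=G_w(Z'Wa-v)$. Then

$$a+Zv-Q^{-1}Wa=(I-W)a-Zd-NZ\Sigma_wd.$$

Multiply by $Q$. Since $\|Q\|\le1$, $QZ=ZR$ and $RZ'ZR\preceq R$, we obtain the key inequality

$$\|Q(a+Zv)-Wa\|^2\le2\|(I-W)a-Zd\|^2+2N^2(\Sigma_wd)'R(\Sigma_wd).\tag{16}$$

The weights are chosen so that the contribution of $a_i$ to the $i$-th coordinate of $(I-W)a-Zd$ nearly cancels. Its coefficient is

$$\delta_i=1-w_i-w_i\,x_i'G_wx_i=w_i\big(\ell(x_i)-x_i'G_wx_i\big).$$

By Lemma 4(c), $\delta_i^2\lesssim\nu(x_i)^2\lesssim\nu(x_i)$.

**Step 1: the influence of one individual.** Apply (16) with $a=(1,0,\dots,0)'$ and $v=0$. Then $d=w_1G_wx_1$, and $N\|d\|_\Sigma^2\lesssim\nu(x_1)$ by Lemma 4(b).

Given individual 1, the first term on the right of (16) has expectation $2\delta_1^2+2n\|d\|_\Sigma^2$. For the second term, use $R\preceq R_1$, the bound $\mathbb ER_1\preceq(cn\Sigma)^{-1}$ from Lemma 5(a), and (13). Its conditional expectation is $\lesssim N\|d\|_\Sigma^2$. Hence

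$$\mathbb E\big[(\hat w_1-w_1)^2+nQ_{12}^2\mid1\big]\lesssim\nu(x_1).\tag{17}$$

We also have

$$Q_{12}=-\frac{\hat w_1\,x_1'R_{12}x_2}{1+x_2'R_{12}x_2},\qquad R_1x_1=R_{12}x_1-\frac{x_1'R_{12}x_2}{1+x_2'R_{12}x_2}\,R_{12}x_2.$$

Thus $|x_1'R_{12}x_2|\le c^{-2}|Q_{12}|$. Moreover, $\mathbb E_2(x_1'R_{12}x_2)^2=\|R_{12}x_1\|_\Sigma^2$ and $\|R_{12}x_2\|_\Sigma\le K$. It follows that

$$N\,\mathbb E\big[\|R_{12}x_1\|_\Sigma^2+\|R_1x_1\|_\Sigma^2\mid1\big]\lesssim\nu(x_1).\tag{18}$$

**Step 2: the upper bound in (8).** Apply (16) with $a=(r_1,\dots,r_N)'$ and $v=b$. Then $a+Zv=Y_+$ and

$$d=\sum_id_i,\qquad d_i=G_w(w_ir_ix_i-b/N).$$

The $d_i$ are i.i.d. and centered, and

$$\|G_wb/N\|_\Sigma^2+\mathbb E\|d_1\|_\Sigma^2=\mathbb E\|w_1r_1G_wx_1\|_\Sigma^2\lesssim V/N.$$

The $i$-th coordinate of $(I-W)a-Zd$ is

$$\delta_ir_i+x_i'\Big(G_wb/N-\sum_{j\ne i}d_j\Big).$$

The vector in parentheses is independent of $x_i$, so this coordinate has second moment $\lesssim V$.

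Next, apply Lemma 5(b) with $u_i=N\Sigma_wd_i$ and $k=N$. By (13), the last term of (16) has expectation $\lesssim N^2\,\mathbb E\|d_1\|_\Sigma^2\lesssim NV$. Exchangeability and (15) now give

$$\mathbb E(\hat w_1e_1-w_1r_1)^2\lesssim V.$$

Finally,

$$\hat w_1\,x_1'(b-\hat\beta_{(1)})=(\hat w_1e_1-w_1r_1)+(w_1-\hat w_1)r_1.$$

The last term has second moment $\lesssim V$ by (17). Since $\hat w_1\ge c$, we conclude that $\mathbb E\|\hat\beta-b\|_\Sigma^2\lesssim V$.

Steps 1 and 2 use neither model (1) nor the centering of $x$. They hold for any i.i.d. pairs $(x,y)$ satisfying (H2) and $\mathbb Ey^2<\infty$.

**Step 3: the mean of the estimator.** Let $\bar\beta=\mathbb E\hat\beta$. By (15) and (H1),

$$\mathbb Ee_1^2\le c^{-2}\,\mathbb E\|QY_+\|^2/N\lesssim1.$$

Consequently $\mathbb E\|\hat\beta\|_\Sigma^2=\mathbb E(y_1-e_1)^2\lesssim1$.

Put $M=\|\Sigma^{1/2}R_{12}\Sigma^{1/2}\|_F$. It is independent of individual 1, and $\mathbb EM^2\lesssim\bar\nu/N$ by (18). Since $R_2\preceq R_{12}$, (13) gives

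$$\|\mathbb E_2(e_2Rx_2)\|_\Sigma=\|R_2\,\mathbb E_2(\hat w_2e_2x_2)\|_\Sigma\le M(\mathbb E_2e_2^2)^{1/2}.$$

By the conditional Cauchy–Schwarz inequality,

$$\mathbb E\big\|\mathbb E(e_2Rx_2\mid1)\big\|_\Sigma^2\le\mathbb EM^2\;\mathbb Ee_2^2\lesssim\bar\nu/N.\tag{19}$$

In particular, $\Delta=\mathbb E(e_2Rx_2)$ satisfies $\|\Delta\|_\Sigma^2\lesssim\bar\nu/N$.

Taking expectations in (15) yields $\bar\beta+\Delta=N\,\mathbb E(\hat w_1e_1x_1)$. On the other hand, $N\,\mathbb E(w_1e_1x_1)=G_w^{-1}b-N\Sigma_w\bar\beta$. Therefore

$$\bar\beta+\Delta-b=NG_w\,\mathbb E\big[(\hat w_1-w_1)e_1x_1\big]+NG_w\Sigma_w\Delta.$$

Lemma 4(a) and (13) give

$$\|\bar\beta-b\|_\Sigma\lesssim\big\|\mathbb E[(\hat w_1-w_1)e_1\mid1]\big\|_2+\sqrt{\bar\nu}.\tag{20}$$

**Step 4: the lower bound in (8).** Let $\mathcal V=\mathbb E\|\hat\beta-\bar\beta\|_\Sigma^2$. In the TRN sample, $A_2=\sum_{i\le n}\|\psi_i\|_\Sigma^2$, where $\psi_i=(I+X'X)^{-1}x_i$. Since $\mathbb E(\psi_i\mid x_i)=\phi_{n-1}(x_i)$, Jensen's inequality and Lemma 5(c) give

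$$\mathcal V\ge\mathbb EA_2\gtrsim\bar\nu.$$

Return to the pooled sample and put $\bar r_1=y_1-x_1'\bar\beta$. By (15), $\hat\beta_{(2)}-\hat\beta_{(1)}=e_1Rx_1-e_2Rx_2$. Conditioning on individual 1, we get

$$\bar r_1\,\phi_n(x_1)=\big\{\mathbb E(\hat\beta_{(2)}\mid1)-\bar\beta\big\}+\mathbb E(e_2Rx_2\mid1)+\mathbb E\big[x_1'(\hat\beta_{(1)}-\bar\beta)\,Rx_1\mid1\big].$$

Each of the three terms has expected squared $\Sigma$-norm $\lesssim\mathcal V/N$:

- The conditional expectations of $\hat\beta_{(2)}-\bar\beta$ given each of its $n$ individuals are identically distributed projections on orthogonal subspaces (Hájek (1968)). This bounds the first term by $\mathcal V/n$.
- For the second term, use (19) and $\bar\nu\lesssim\mathcal V$.
- For the third, use the Cauchy–Schwarz inequality. By (15) and (18), $\mathbb E(\|Rx_1\|_\Sigma^2\mid1)\lesssim1/N$, while $\mathbb E(x_1'(\hat\beta_{(1)}-\bar\beta))^2=\mathcal V$.

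Lemma 5(c) then yields $\mathbb E[\nu(x_1)\bar r_1^2]\lesssim\mathcal V$. As $\nu\le K$, we also have $\mathbb E[\nu(x_1)e_1^2]\lesssim\mathcal V$. By (17), (20) and the Cauchy–Schwarz inequality,

$$\|\bar\beta-b\|_\Sigma^2\lesssim\mathbb E[\nu(x_1)e_1^2]+\bar\nu\lesssim\mathcal V.$$

Hence $V\le2\,\mathbb E[\nu(x_1)\bar r_1^2]+2K\|\bar\beta-b\|_\Sigma^2\lesssim\mathcal V$. This completes (8).

**Step 5: the accuracies.** Equip $\mathbb R^p\times\mathbb R$ with the norm $|(v,s)|^2=\|v\|_\Sigma^2+s^2$, and consider

$$a_\circ=(b,\sqrt V),\qquad\bar a=(\bar\beta,\sqrt{\mathcal V}),\qquad a_X=(\beta_X,\sqrt{A_2}),\qquad a_\star=(\beta/\|\beta\|_\Sigma,0).$$

The map $a\mapsto\sqrt\xi\,\langle a/|a|,a_\star\rangle$ sends the first three vectors to $\rho_\circ$, $\bar\rho_g$ and $\rho_g$. Its distance to $\sqrt\xi$ is $\frac12\sqrt\xi\,D(a)^2$, where $D(a)=\big|a/|a|-a_\star\big|$. Looking at the last coordinate, we see that

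$$D(a_\circ)\ge\sqrt V/\tau,\qquad D(\bar a)\ge\sqrt{\mathcal V}/|\bar a|.$$

For nonzero vectors,

$$\Big|\frac a{|a|}-\frac{a_\circ}{|a_\circ|}\Big|\le\frac{2|a-a_\circ|}{\max(|a|,|a_\circ|)}.\tag{21}$$

By (8), $|\bar a-a_\circ|^2\lesssim V\asymp\mathcal V$. Hence $|D(\bar a)-D(a_\circ)|\lesssim\min\{D(\bar a),D(a_\circ)\}$, which is the first claim in (9).

Also, $\mathbb E|a_X-a_\circ|^2\le\mathbb E\|\hat\beta-b\|_\Sigma^2+V\lesssim V$. By (21),

$$\mathbb E\Big|\frac{a_X}{|a_X|}-\frac{a_\circ}{|a_\circ|}\Big|^2\lesssim\frac V{\tau^2}\le D(a_\circ)^2.$$

This gives the other two claims. When $a_X=0$, we read $a_X/|a_X|$ as $(0,1)$, and (21) remains true.

For Theorem 3, the norms defined by $\Sigma$ and $\Sigma_{new}$ are equivalent. Thus (8) holds for the latter norm, with the same $b$ and $V$. Step 5 then applies with this norm and with the best linear predictor of the TST population. ∎

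### 7.3. Proof of Theorem 2

We treat both statements together:

- for (10), let $u=g/\sigma_G$, $\gamma=\rho_g$ and $\gamma_\circ=\rho_\circ$;
- for (11), let $u=x'\beta/\|\beta\|_\Sigma$, $\gamma=\rho_g/\sqrt\xi$ and $\gamma_\circ=\rho_\circ/\sqrt\xi$.

In both cases, $\gamma$ is the conditional correlation between $\hat Y_{new}$ and $u_{new}$, and $\mathbb E[\nu(x)(y^2+u^2)]\lesssim\bar\nu$. Writing $y-x'b=y-t_0u-(x'b-t_0u)$, we get for any constant $0\le t_0\lesssim1$

$$\bar\nu\le V\lesssim\bar\nu+\|x'b-t_0u\|_2^2.\tag{22}$$

**Step 1: the loss factors.** We use the elementary fact that $1-st\asymp(1-s)+(1-t^2)$ for $s\in[-1,1]$ and $t\in[0,1]$.

Let $\gamma_b$ be the correlation between $x'b$ and $u$. In the first case, $\gamma_b=\sqrt\xi\cos\theta$ and $1-\gamma_b\asymp L_1+L_2$. In the second, $1-\gamma_b=L_2$. Since $\gamma_\circ=\gamma_b\|b\|_\Sigma/\tau$,

$$1-\gamma_\circ\asymp1-\gamma_b+V/\tau^2.$$

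Taking $t_0=\|b\|_\Sigma$ in (22) gives $L_3\le V/\tau^2\lesssim L_3+1-\gamma_b$. Hence

$$1-\gamma_\circ\asymp1-\gamma_b+L_3.$$

By (9), $\mathbb E(1-\gamma)\lesssim1-\gamma_\circ$ in both cases. It remains to prove the reverse inequality.

**Step 2: a first moment bound for the noise.** We claim that

$$\mathbb E\sqrt{A_2}\gtrsim\sqrt{\bar\nu}.\tag{23}$$

Let $\kappa=N\mu_1/(1+N\mu_1)$, so that $\kappa^2\le N\bar\nu$. By (H2) and (H4), $\|x\|^2\le K\min(1,N\mu_1)\le2K\kappa$. Therefore

$$\nu(x)\le\kappa\|x\|^2\lesssim N\bar\nu.$$

Put $S=\sum_{i\le n}\|\phi_{n-1}(x_i)\|_\Sigma^2$. By Lemma 5(c), $\mathbb ES\asymp\bar\nu$, and the terms of $S$ are independent and $\lesssim\bar\nu$. Thus $\mathbb ES^2\lesssim\bar\nu^2$. Also, $\mathbb EA_2\le n\,\mathbb E\|R_{12}x_1\|_\Sigma^2\lesssim\bar\nu$ by (18).

With $\psi_i$ as in Step 4 above, the Cauchy–Schwarz and Hölder inequalities give

$$\mathbb ES=\mathbb E\sum_i\psi_i'\Sigma\,\phi_{n-1}(x_i)\le\mathbb E\sqrt{A_2S}\le\big(\mathbb E\sqrt{A_2}\big)^{1/2}(\mathbb EA_2)^{1/4}(\mathbb ES^2)^{1/4}.$$

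This proves (23).

**Step 3: the lower bound.** In the pooled sample, regard individual 1 as the TST individual and the others as the TRN sample. Put

$$t=\sqrt{A_2+A_3},\qquad\zeta=x_1'\hat\beta_{(1)}-t\,u_1.$$

Then $\mathbb E(\zeta^2\mid X,X^\star)=2t^2(1-\gamma)$, and this quantity is at least $A_2$. Define

$$J=\mathbb E\big[t\sqrt{2(1-\gamma)}\big].$$

We know that $\mathbb Et^2=\mathbb E\|\hat\beta\|_\Sigma^2\lesssim\min(1,\tau^2)$. By (23) and the Cauchy–Schwarz inequality,

$$\bar\nu\lesssim J^2\lesssim\tau^2\,\mathbb E(1-\gamma).\tag{24}$$

Individual 1 is independent of the TRN sample. Minkowski's integral inequality and then Jensen's inequality give

$$\big\|\mathbb E(|\zeta|\mid1)\big\|_2\le\mathbb E\big[(\mathbb E_1\zeta^2)^{1/2}\big]\le J.\tag{25}$$

Now $e_1=y_1-tu_1-\zeta$. Using (17), $\mathbb Et^2\lesssim1$ and $|\hat w_1-w_1|\le1$, we find

$$\big|\mathbb E[(\hat w_1-w_1)e_1\mid1]\big|\lesssim\sqrt{\nu(x_1)}\,\big(|y_1|+|u_1|\big)+\mathbb E(|\zeta|\mid1).$$

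Hence (20), (24) and (25) give $\|\bar\beta-b\|_\Sigma\lesssim J$.

Let $t_0=\mathbb Et$. Since $\mathbb E(\zeta\mid1)=x_1'\bar\beta-t_0u_1$, (25) also gives $\|x'\bar\beta-t_0u\|_2\le J$. Thus $\|x'b-t_0u\|_2\lesssim J$, and $V\lesssim J^2$ by (22). Finally, because $t_0\ge0$,

$$J^2\gtrsim\|x'b-t_0u\|_2^2+V=\tau^2-2t_0\tau\gamma_\circ+t_0^2\ge\tfrac12\tau^2(1-\gamma_\circ).$$

Comparing with (24), we obtain $\mathbb E(1-\gamma)\gtrsim1-\gamma_\circ$. ∎

### 7.4. Proofs of Lemmas 1, 2 and 3

*Proof of Lemma 1.* We have

$$\|g-x'b\|_2^2+V=\sigma_G^2-2\sigma_G\tau\rho_\circ+\tau^2\ge\tfrac12\sigma_G^2(1-\rho_\circ).$$

Moreover, $V\le\bar\nu+K\|g-x'b\|_2^2$. By (14) with $f=w$ and $f_0=1$, $\|g-x'b\|_2\lesssim\|g-x'b_1\|_2$. The result follows from (9). ∎

*Proof of Lemma 2.* Take $q=n^3$, $\lambda=\alpha q$ and $\sigma_e=1$. Let $z,\eta_1,\dots,\eta_q$ be uniform signs and let $s$ be Bernoulli with mean $1-\alpha$, all independent. Set

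$$x=(z\mathbf 1_q,\ \tilde s\,\eta),\qquad g=x^\star=(2s-1)z.$$

In the first population, $\tilde s=s$. In the second, $\tilde s$ is an independent copy of $s$.

The law of $x$ and all covariances agree in the two populations, and $x'\beta=(1-2\alpha)z$. Since $\|x\|^2\le2q$, $\mu_1=q$ and $|g|=|z|=1$, all the conditions hold with $K=2/\alpha$. Furthermore,

$$\ell(x)=\frac q{\lambda+Nq}+\frac{\tilde s\,q}{\lambda+N(1-\alpha)}\to\frac{\tilde s}\alpha,\qquad\bar\nu\le\frac1N+\frac{qN}{\lambda^2}\to0.$$

As $w$ depends only on $\tilde s$, the matrix $\mathbb E(wxx')$ is block diagonal, and

$$x'b=z\,\frac{Nq\,\mathbb E[w(2s-1)]}{\lambda+Nq\,\mathbb Ew}.$$

In the first population,

$$\mathbb E[w(2s-1)]\to(1-\alpha)\frac\alpha{1+\alpha}-\alpha<0.$$

In the second, $\mathbb E[w(2s-1)]=(1-2\alpha)\mathbb Ew$ has a positive limit.

In both cases $g-x'b$ is bounded, so $V\to0$, while $\|b\|_\Sigma$ has a positive limit. Thus $\rho_\circ$ tends to $-(1-2\alpha)$ and $1-2\alpha$ respectively, and the last bound in (9) concludes. ∎

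In these populations $x'\tilde b=(1-2\alpha+o(1))z$. Hence $\tilde L_2=0$ and $\tilde L_3\to0$, as used in Section 5.

*Proof of Lemma 3.* Take $\lambda=\sigma_e=1$ and $n$ large. Put $M=K_n/3$, $\delta=M^{-1/4}$ and $a^2=\sqrt M/N$. Let $z,\eta$ be independent uniform signs and let $g=z$. Independently of these signs, choose

$$x=\begin{cases}(az,\ 0,\ \sqrt M\eta)&\text{with probability }1-\delta/N,\\ (\sqrt Mz,\ \sqrt Mz,\ \sqrt M\eta)&\text{with probability }\delta/N.\end{cases}$$

Then $\|x\|^2\le K_n$ and $\mu_1\ge M$, so (H1), (H3) and (H4) hold.

We have $g=x'\beta$ with $\beta=(1/a,\ M^{-1/2}-1/a,\ 0)'$, so $L_1=0$. Each pair $\{x,-x\}$ in the support has probability at least $\delta/(2N)$. Hence $N\Sigma\succeq\frac\delta2xx'$, which gives $\ell\le2/\delta$ and $w\ge\delta/3$. Comparing $b$ with $\beta$ in (6),

$$\|g-x'b\|_2^2\le\frac3\delta\,\frac{\|\beta\|^2}N\le6M^{-1/4}\to0.$$

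Since $\bar\nu\le3/N$, we get $L_2+L_3\to0$.

With probability at least $1-\delta$, the TRN sample contains no individual of the second type. The second coordinate of $\hat\beta$ is then zero. The third marker is uncorrelated with $g$ and with the first marker. So $|\rho_g|$ is at most the correlation between $g$ and the first marker, which is bounded by

$$\frac{a+\sqrt M\,\delta/N}{\sqrt{M\delta/N}}=M^{-1/8}+\sqrt{\delta/N}\to0.\qquad∎$$

### 7.5. Proof of Theorem 4

Condition on $X_u$. Then $c\le\omega\le1$, and $\tilde\beta$ is the Ridge estimator for the i.i.d. pairs $(\sqrt\omega\,x,\sqrt\omega\,y)$. These pairs satisfy (H2), and their second moment matrix obeys $c\Sigma\preceq\Sigma_\omega\preceq\Sigma$. Their weighted population vector is $b_f$, where

$$f(x)=\frac{\omega(x)}{1+\omega(x)\,x'G_\omega x}=\frac1{1+K-\hat\ell(x)+x'G_\omega x}\in\Big[\frac1{1+2K},1\Big].$$

Step 2 of Section 7.2 and Lemma 4(b) give

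$$\mathbb E\big(\|\tilde\beta-b_f\|_\Sigma^2\mid X_u\big)\lesssim\mathbb E\big[\nu(x)(y-x'b_f)^2\mid X_u\big]\lesssim\tilde V+\|b_f-\tilde b\|_\Sigma^2.$$

By Lemma 4(c), $|f(x)-c|\lesssim|\hat\ell(x)-\ell(x)|+\nu(x)$. For fixed $x$, (17) shows that the mean of $(\hat\ell(x)-\ell(x))^2$ over $X_u$ is $\lesssim\nu(x)$.

The vector $\tilde b$ corresponds to the constant weight $f_0=c$. Hence (14) and Fubini's theorem give $\mathbb E\|b_f-\tilde b\|_\Sigma^2\lesssim\tilde V$. This proves the first claim.

The argument for $a_X$ in Step 5 of Section 7.2 uses only this upper bound. Step 1 of Section 7.3 does not use (H4), and it applies to $\tilde b$ because $\|\tilde b\|_\Sigma\le\sigma_G$. Together they give the second claim. ∎

### 7.6. Proof of Theorem 5

(i) We bound the two terms in Lemma 1. For every $v$,

$$\|g-x'b_1\|_2^2\le\|g-x'v\|_2^2+\lambda\|v\|^2/N,$$

where we return to the original scale of $x$ and $\lambda$.

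Let $k=\lceil p/\sqrt{nT}\rceil\le p$. Define $v$ by replacing each QTL with the average of $k$ consecutive markers, one of which is nearest to it. These markers are within distance $kT/p$ of the QTL. By (12) and the triangle inequality,

$$\|g-x'v\|_2^2+\frac\lambda N\|v\|^2\le\|\beta^\star\|_1^2\Big(\frac{4kT}p+\frac\lambda{Nk}\Big)\lesssim\sigma_G^2\Big(\frac Tp+\sqrt{\frac Tn}\Big).$$

Next, cut $[0,T]$ into $q=\lceil\sqrt{nT}\rceil$ equal intervals. The marker vectors that are constant on each interval form a space of dimension at most $q$. By (12), the mean squared distance from $x$ to this space is at most $4pT/q$. Hence $\sum_{j>q}\mu_j\le4pT/q$, and

$$N\bar\nu\le q+\frac N\lambda\sum_{j>q}\mu_j\lesssim\sqrt{nT}.$$

This proves (i).

(ii) Here $\Sigma_{jk}=\alpha^{|j-k|}$ with $\alpha=e^{-2T/p}$. The usual formula for $\Sigma^{-1}$ shows that $(1-\alpha^2)\Sigma^{-1}$ is bounded above by the tridiagonal matrix with diagonal $1+\alpha^2$ and off-diagonal $-\alpha$. The eigenvalues of the latter are

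$$1+\alpha^2-2\alpha\cos\frac{j\pi}{p+1}\le\frac{4T^2+\pi^2j^2}{p^2}.$$

Since $1-\alpha^2\gtrsim T/p$, we obtain $\mu_j\gtrsim pT/(T^2+j^2)$. Thus $N\mu_j\gtrsim p\asymp\lambda$ for all $j\le\min(p,\sqrt{nT})$.

This gives (H4), with a larger constant, and

$$L_3\gtrsim\bar\nu\gtrsim\min(p,\sqrt{nT})/n.$$

Condition (H3) holds because $g^2\le\|\beta^\star\|_1^2\le K\sigma_G^2$. Theorem 2 therefore settles the case $p\ge\sqrt{nT}$.

In the remaining case, the QTL genotypes are independent given the markers. The two markers flanking a QTL differ with probability $(1-\alpha)/2$, and the conditional variance at their midpoint is then one. Therefore

$$L_1\sigma_G^2\ge\mathbb E\operatorname{Var}(g\mid x)\ge\frac{1-\alpha}2\|\beta^\star\|^2\gtrsim\frac Tp\,\frac{\sigma_G^2}m.$$

For $p<\sqrt{nT}$, Theorem 2 gives $\mathbb E(1-\rho_g)\gtrsim T/p+p/n$. Since $T/p+p/n\ge2\sqrt{T/n}$, the proof is complete. ∎
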